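# Describing All Most Specific Sentences with Logarithmically Many Bits per Border Set

Claude

*Autonomous unpublished manuscript*

A search for most specific sentences produces a border, which consists of the maximal interesting sets and the minimal sets that are not interesting. We ask how much information a border contains. Over $n$ attributes, a border of $m$ sets takes $mn$ bits to write out, and if only the maximal sets are counted, order $n$ bits per set are unavoidable.

We prove that when both halves of the border are counted, $O(\log n)$ bits per set always suffice. Equivalently, only $n^{O(m)}$ monotone Boolean functions of $n$ variables have at most $m$ prime implicants and prime implicates in total. This is tight for $2\le m\le 2^{n-\sqrt n}$. The code is decoded in quasi-polynomial time by a variant of the Dualize and Advance algorithm.

We deduce that these theories have Vapnik–Chervonenkis dimension $\Theta(m\log n)$ in the same range. We also show that the bound fails for general languages and for nonmonotone functions.

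Additional Key Words and Phrases: Data mining, borders, maximal frequent sets, hypergraph transversals, Dedekind's problem

## 1. INTRODUCTION

Many data mining tasks ask for all interesting sets of attributes, where every subset of an interesting set is again interesting. Frequent sets and the non-keys of a relation are the usual examples. The answer, called a theory, is often too large to list. It is therefore reported through its positive border $Bd^+$, the maximal interesting sets, or its negative border $Bd^-$, the minimal sets that are not interesting.

The size $m=|Bd^+|+|Bd^-|$ of the whole border is the standard yardstick for such tasks. An algorithm that only asks whether sets are interesting must ask about every border set [Mannila and Toivonen 1997]. The Dualize and Advance algorithm finds the border with $|Bd^-|+n|Bd^+|$ queries, where $n$ is the number of attributes [Gunopulos et al. 2003]. Each answer is one bit, so the algorithm reads up to $n$ bits for each maximal set, as many as it takes to write the set down.

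We ask how many of these bits carry information. In other words, how many theories have a border of size $m$? Any $m$ incomparable sets can be the maximal sets of a theory, but the negative border is then usually enormous. The question is how much freedom remains when both borders are small. The best general upper bound that we know of in the literature is $2^{O(mn)}$, and the counting arguments used so far give only about $\log n$ bits per set from below [Kurz 2014].

We show that the answer is $n^{\Theta(m)}$. The upper bound has no restriction on the number or size of the border sets. In particular, the cost per set does not grow with $m$, which may be exponential in $n$. More generally, any known part of a border can be completed at $O(\log n)$ bits per missing set.

The obvious approach is to describe each maximal set relative to the negative border of the preceding ones. Its difficulty is that these intermediate borders can be exponentially large [Gunopulos et al. 2003, Example 27]. Instead, our decoder uses a transversal computation to find one undecided set, and grows it into a locally largest interval of undecided sets. Missing border sets must then lie close to the ends of this interval. Hall's theorem gives a group of them that use few attributes inside the interval, so that they can share the cost of naming these attributes. What remains is to say how each set extends beyond the interval. For this we prove that a nearly largest interval cannot have many undecided extensions both upward and downward. Whenever a negative set is expensive to name, some nearby positive sets are cheap, and conversely.

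Section 2 states the problem and the results, and Section 3 gives the lower bounds. Section 4 studies intervals of undecided sets. Section 5 presents and analyzes the decoder. Section 6 gives applications, Section 7 covers related work, and Section 8 lists open questions.

## 2. THEORIES AND THEIR DESCRIPTIONS

Let $R$ be a set of $n\ge2$ attributes. A *theory* $Th$ is a family of subsets of $R$ that is closed under taking subsets. Its members are called *interesting*. Every theory is the collection of frequent sets of some 0/1 relation: take its maximal sets as rows, with a threshold of one row.

We call the members of $Bd^+(Th)$ *positive* and those of $Bd^-(Th)$ *negative*. Together they form $Bd(Th)$, and a border set is always given with its sign. The *distance* between two sets is the size of their symmetric difference. Logarithms are to base 2.

*Problem 1.* Let $\mathcal T(n,m)$ be the class of theories over $R$ with at most $m$ border sets. How many bits are needed to describe a member of $\mathcal T(n,m)$?

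The sets that are not interesting are the true points of a monotone Boolean function. The negative sets are its prime implicants, and the complements of the positive sets are its prime implicates. Thus $m$ bounds the sum of its DNF and CNF sizes.

A positive set *decides* all its subsets, and a negative set decides all its supersets. Every subset of $R$ is decided by some border set. Given $\mathcal K\subseteq Bd(Th)$, a *duality test* returns a set decided by no member of $\mathcal K$, or reports that there is none. This can be done deterministically in time $n^{O(1)}m^{o(\log m)}$ [Fredman and Khachiyan 1996], and even in time $n^{O(1)}m^{O(\sqrt{\log m})}$ [Elbassioni et al. 2026].

**THEOREM 2.** *There are a constant $C$ and a deterministic decoder with the following property. Let $Th$ be a theory with $m$ border sets, and let $\mathcal K_0$ consist of all but $k\ge1$ of them. Then there is a string of at most $Ck\log n$ bits from which the decoder, given $R$ and $\mathcal K_0$, computes $Bd(Th)$.*

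*The decoder makes at most $k+1$ duality tests and otherwise takes time $m^{O(1)}n^{O(\log^2 n)}$. Within the same bounds, a randomized encoder given $Bd(Th)$ and $\mathcal K_0$ finds such a string with probability at least $1/2$.*

Taking $\mathcal K_0=\emptyset$ and counting strings gives the upper bound in the next theorem. The lower bound is Theorem 4.

**THEOREM 3.** *For all $n\ge2$ and $m\ge1$, $|\mathcal T(n,m)|\le n^{O(m)}$. If $n$ is sufficiently large and $2\le m\le2^{n-\sqrt n}$, then $\log|\mathcal T(n,m)|=\Theta(m\log n)$.*

## 3. LOWER BOUNDS

A collection of sets is *shattered* by a class of theories if each of its subcollections is exactly the interesting part for some theory in the class. The *VC dimension* of the class is the largest size of a shattered collection. It is at most the logarithm of the size of the class.

**THEOREM 4.** *If $n$ is sufficiently large and $2\le m\le2^{n-\sqrt n}$, then $\mathcal T(n,m)$ has VC dimension $\Omega(m\log n)$.*

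PROOF. Split $R$ into $R_1$ and $R_2$ with $|R_1|=2j$. Let $\varphi$ map the $j$-subsets of $R_1$ to $R_2$. Call $X$ interesting if $|X\cap R_1|<j$, or if $|X\cap R_1|=j$ and $\varphi(X\cap R_1)\notin X$. This defines a theory. Each border set has one of the following forms, where $S\subseteq R_1$:

- $S\cup R_2$ with $|S|=j-1$;
- $S\cup(R_2\setminus\{\varphi(S)\})$ or $S\cup\{\varphi(S)\}$ with $|S|=j$;
- $S$ with $|S|=j+1$.

So there are at most $4\binom{2j}{j}$ border sets, and exactly two if $j=0$.

Take $j=0$ if $m<4$, and otherwise the largest $j$ with $4\binom{2j}{j}\le m$. Then $\binom{2j}{j}>m/16$. Since $\binom{2j}{j}\ge4^j/(2j+1)$, we have $|R_2|\ge\sqrt n/2$ for large $n$.

Label $2^b$ attributes of $R_2$ by the distinct strings of $b=\lfloor\log|R_2|\rfloor$ bits, and let $\varphi$ take only labeled values. Let $D_i$ be the set of attributes whose $i$th bit is 1. For $|S|=j$, the set $S\cup D_i$ is interesting exactly when the $i$th bit of $\varphi(S)$ is 0. These $b\binom{2j}{j}$ sets are therefore shattered. □

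The next three examples rule out simple approaches to Theorem 3. A proof must use both borders, the structure of the subset lattice, and monotonicity.

*Example 5.* Any $m$ sets of size $\lfloor n/2\rfloor$ form the positive border of a theory. For $m\le2^{n/2}$ this gives $2^{\Omega(mn)}$ theories with $m$ maximal sets.

*Example 6.* Let the sentences be the nonempty sets of cells of an $n\times n$ grid that lie within one row or one column. A row set is specialized by deleting a cell, and a column set by adding a cell of its column. Single cells count as both kinds. Every sentence has at most $n$ immediate specializations.

Fill the grid with zeros and ones. Call a row set interesting if it contains a zero, and a column set interesting if it contains only zeros. This predicate is monotone. Each positive border sentence consists of all zeros of a column, and each negative one of all ones of a row. This language thus has $2^{n^2}$ theories with at most $2n$ border sentences.

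*Example 7.* The average size of the shortest DNF of an arbitrary Boolean function of $n$ variables is $O(2^n/(\log n\log\log n))$; see Pippenger [2003]. By Markov's inequality, half of all functions have DNF size plus CNF size at most $m$, for some $m$ of this order. These are $n^{\Omega(m\log\log n)}$ functions.

## 4. INTERVALS OF UNDECIDED SETS

Fix $Th$ and $\mathcal K_0$ as in Theorem 2, and let $\mathcal E=Bd(Th)\setminus\mathcal K_0$. For bounded $n$ the theorem follows by listing $\mathcal E$, so we assume that $n$ is large. Put

$$\lambda=2\log n,\quad L=\lceil4\log n\rceil,\quad \Lambda=\lceil\lambda L\rceil,\quad H=\lceil\log^5n\rceil,\quad \ell=\lceil10\log\log n\rceil .$$

For large $n$,

$$n^2(2/3)^L\le\tfrac12,\qquad H(2/3)^\ell\le\tfrac12,\qquad 2^{8\ell+1}\le n,\qquad 31\ell\le L. \tag{1}$$

For a family $\mathcal K$ of *known* border sets, let $U(\mathcal K)$ consist of the *undecided* sets, those decided by no member of $\mathcal K$. Write $[A,B]=\{X: A\subseteq X\subseteq B\}$ for an *interval*, and call $|B\setminus A|$ its *dimension*. We use two immediate facts throughout.

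- If $A\subseteq B$ are both undecided, then every member of $[A,B]$ is undecided.
- A border set is undecided exactly when it is not known. In particular, $U(\mathcal K)$ is empty exactly when $\mathcal K=Bd(Th)$.

*Definition 8.* A border set *touches* $[A,B]$ if it decides some member of it.

- A negative set $N$ touches $[A,B]$ when $N\subseteq B$. Its *trace* is then $N\setminus A$, and its *overhang* is $A\setminus N$.
- A positive set $P$ touches $[A,B]$ when $P\supseteq A$. Its trace is then $B\setminus P$, and its overhang is $P\setminus B$.

The size of the trace is the *length* of the border set in the interval.

A border set is determined by the interval, its sign, its trace and its overhang. A negative set decides those members of the interval that contain its trace, and a positive set decides those that avoid its trace. In both cases a set of length $j$ decides a fraction $2^{-j}$ of the interval. A border set that touches an interval of undecided sets is not known, and so is itself undecided.

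*Example 9.* The negative set $bc$ touches $[ab,abcd]$ with trace $c$ and overhang $a$. The positive set $abde$ touches it with trace $c$ and overhang $e$. Together they decide the whole interval.

Complementing all sets and exchanging the two signs turns borders into borders, and preserves traces and overhangs. This is what we mean below by symmetry.

### 4.1 Two Samples

We first select two small families of border sets, on which we can afford to spend more than $O(\log n)$ bits per set. The tool is a standard bound on hitting sets [Alon 1990].

**LEMMA 10.** *Given at most $ke^D$ subsets of $\mathcal E$, each with at least $s$ members, there is a subset of $\mathcal E$ of size at most $k(D+\ln s+1)/s$ that meets them all.*

PROOF. We may assume that $p=(D+\ln s)/s<1$. Select each member of $\mathcal E$ independently with probability $p$, and then add one member from each subset that was missed. The expected size is at most $pk+ke^De^{-ps}=pk+k/s$. □

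For each of the $3^n$ intervals, consider the members of $\mathcal E$ that touch it. Apply Lemma 10, with $s=n^2$ and $D=n\ln3$, to those collections that have at least $n^2$ members. This gives the *first sample* $\mathcal S_1$, of size $O(k/n)$.

From now on $\mathcal K$ contains $\mathcal K_0\cup\mathcal S_1$, and $U=U(\mathcal K)$.

**LEMMA 11.** *Every interval contained in $U$ is touched by fewer than $n^2$ border sets. One of them has length at most $\lambda$.*

PROOF. The sets that touch it belong to $\mathcal E\setminus\mathcal S_1$, so there are fewer than $n^2$ of them. Together they decide the interval, so one decides at least a fraction $n^{-2}$ of it. □

Call an interval $[A,B]$ *anchored* if the following three conditions hold:

1. $A\in U(\mathcal K_0\cup\mathcal S_1)$;
2. $A$ is within distance $3\Lambda$ of a member of $\mathcal E$;
3. $B$ is within distance $3\Lambda$ of $A$, or of a positive set that contains $A$.

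By Lemma 11 applied to $[A,A]$, fewer than $n^2$ positive sets contain $A$. Hence there are at most $kn^2(n+1)^{6\Lambda}=ke^{O(\log^3n)}$ anchored intervals.

For each anchored interval, consider the members of $\mathcal E$ that touch it with length less than $L$. Apply Lemma 10 with $s=H$ to those collections that have at least $H$ members. This gives the *second sample* $\mathcal S_2$, of size $O(k/\log^2n)$.

### 4.2 Locally Largest Intervals

*Definition 12.* A *base* is an interval $[A_0,B_0]\subseteq U$ such that no interval $[A,B]\subseteq U$ with $A$ and $B$ within distance $3\Lambda$ of $A_0$ and $B_0$, respectively, has larger dimension.

Fix a base, of dimension $d$. An interval $[A,B]$ is *$t$-near* if it is contained in $U$ and its ends are within distance $t$ of $A_0$ and $B_0$, respectively. Its *deficiency* is $c=d-|B\setminus A|$. For $t\le3\Lambda$ we have $0\le c\le2t$.

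**LEMMA 13.** *Let $[A,B]$ be $10\ell$-near with deficiency $c$, let $X\in U$, and let $j\le\Lambda$.*

(i) *If $X\subseteq B$ and $|X\setminus A|=j$, then $|A\setminus X|\le j+c$.*

(ii) *If $X\supseteq A$ and $|B\setminus X|=j$, then $|X\setminus B|\le j+c$.*

*In particular, a border set that touches $[A,B]$ with length $j\le\Lambda$ has an overhang of size at most $j+c$. It lies within distance $2j+c$ of $A$ if it is negative, and of $B$ if it is positive.*

PROOF. Suppose that (i) fails. Remove $j+c+1$ attributes of $A\setminus X$ from $A\cup X$, and call the result $A'$. Then $X\subseteq A'\subseteq B$, so $[A',B]\subseteq U$. This interval has dimension $(d-c)-j+(j+c+1)=d+1$. The distance from $A'$ to $A_0$ is at most $10\ell+2j+c+1\le3\Lambda$, by (1). This contradicts the definition of a base. Part (ii) is symmetric. □

### 4.3 Naming Traces

Call the base *quiet* if no member of $\mathcal S_2\setminus\mathcal K$ is within distance $3L$ of $A_0$ or $B_0$.

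A *batch* for an interval is a nonempty family $\mathcal G$ of fewer than $H$ border sets, each touching the interval with length at most $\ell$, whose traces together contain fewer than $2|\mathcal G|$ attributes.

To write down the traces of a batch, we list these attributes once, and then give each trace by its size and its positions in the list. Since $\ell\log H=O((\log\log n)^2)$, this takes

$$O\big(|\mathcal G|(\log n+\ell\log H)\big)=O(|\mathcal G|\log n) \tag{2}$$

bits.

**LEMMA 14.** *If the base is quiet, then every $2\ell$-near interval $J=[A,B]$ has a batch.*

PROOF. The deficiency of $J$ is at most $4\ell$. We first find an anchored interval $J^*\subseteq J$ with the following property:

($*$) Every border set that touches $J^*$ with length less than $L$ has the same trace in $J^*$ as in $J$.

If $J$ is touched by both a negative and a positive set of length at most $\Lambda$, then $J$ is anchored by Lemma 13, and we take $J^*=J$.

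Suppose next that no positive set touches $J$ with length at most $\Lambda$. We choose negative sets $N_1,\dots,N_L$ with pairwise disjoint traces in $J$, each of size at most $\lambda$. Let $W$ be the union of the traces chosen so far, so that $|W|\le(L-1)\lambda$. By Lemma 11, some border set touches $[A,B\setminus W]$ with length at most $\lambda$. It is not positive, because a positive set has length greater than $\Lambda-|W|\ge\lambda$ there. So it is negative and its trace avoids $W$, and we choose it next.

At the end, put $J^*=[A,A\cup W]$. We have $|W|\le\Lambda$, and $A$ is within distance $2\lambda+4\ell$ of $N_1$, so $J^*$ is anchored. Negative sets that touch $J^*$ have the same traces as in $J$. A positive set containing $A$ contains no $N_i$, so it omits an attribute of each of the $L$ disjoint traces. Its length in $J^*$ is therefore at least $L$. This proves ($*$).

If no negative set touches $J$ with length at most $\Lambda$, the symmetric construction gives $J^*=[B\setminus W,B]$ satisfying ($*$). Its lower end is within distance $\Lambda+2\lambda+4\ell\le3\Lambda$ of a positive member of $\mathcal E$, and within distance $\Lambda$ of $B$. So it is anchored as well.

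Now consider a border set that touches $J^*$ with length less than $L$. It is not known. By ($*$) and Lemma 13, it lies within distance $2L+6\ell\le3L$ of $A_0$ or $B_0$. As the base is quiet, it is not in $\mathcal S_2$. By the choice of $\mathcal S_2$, there are fewer than $H$ such sets.

Let $\mathcal V$ be the family of border sets that touch $J^*$ with length at most $\ell$. Suppose that for every $\mathcal G\subseteq\mathcal V$ the traces together contain at least $2|\mathcal G|$ attributes. By Hall's theorem, we can give each member of $\mathcal V$ a pair of attributes from its trace, with all pairs disjoint.

Choose $X\in J^*$ at random as follows, making all choices independently.

- For the pair of a negative set, choose uniformly among the three ways of not including both attributes.
- For the pair of a positive set, choose uniformly among the three ways of including at least one.
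- Include every other free attribute of $J^*$ with probability $1/2$.

No member of $\mathcal V$ decides $X$. A prescribed value on one attribute occurs with probability at most $2/3$, and prescribed values on both attributes of a pair occur with probability at most $1/3\le(2/3)^2$. Hence any border set of length $j$ decides $X$ with probability at most $(2/3)^j$. By Lemma 11 and (1), the probability that some border set decides $X$ is less than

$$H(2/3)^\ell+n^2(2/3)^L\le1 .$$

This is impossible. So the traces of some $\mathcal G\subseteq\mathcal V$ contain fewer than $2|\mathcal G|$ attributes. This family is nonempty, and by ($*$) it is a batch for $J$. □

### 4.4 Naming Overhangs

For an interval $J=[A,B]\subseteq U$, define

$$Down(J)=\{X\subseteq A: A\setminus X\in U\},\qquad Up(J)=\{Y\subseteq R\setminus B: B\cup Y\in U\}.$$

An overhang may contain order $\ell$ attributes, so naming it directly may cost order $\log n\log\log n$ bits. The next lemma is what removes the extra factor.

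**LEMMA 15.** *If $J$ is $2\ell$-near, then $\min(|Down(J)|,|Up(J)|)\le n^5$.*

PROOF. Let $J=[A,B]$ have deficiency $c\le4\ell$. By Lemma 13 with $j=0$, all members of $Down(J)$ and $Up(J)$ have size at most $c$. For $X\in Down(J)$ and $Y\in Up(J)$, consider the translate

$$J_{X,Y}=[(A\setminus X)\cup Y,\ (B\setminus X)\cup Y].$$

It lies between the undecided sets $A\setminus X$ and $B\cup Y$, so it is contained in $U$. It is $10\ell$-near and has deficiency $c$. Using Lemma 11, assign to $(X,Y)$ a border set that touches $J_{X,Y}$ with length at most $\lambda$.

Fix $X$, and suppose that a positive set $P$ is assigned to $(X,Y)$. Then $P$ contains the undecided set $A\setminus X$, so by Lemma 11 there are fewer than $n^2$ possibilities for $P$. Moreover $Y\subseteq P\setminus B$, and Lemma 13 gives

$$|P\setminus B|\le(\lambda+c)+|Y|\le\lambda+2c .$$

Thus each $P$ serves at most $n^24^c$ sets $Y$. It follows that at most $n^44^c$ pairs with a given $X$ are assigned a positive set. Symmetrically, at most $n^44^c$ pairs with a given $Y$ are assigned a negative set. Therefore

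$$|Down(J)|\cdot|Up(J)|\le n^44^c\big(|Down(J)|+|Up(J)|\big).$$

The smaller factor on the left is at most $2n^44^c$, which is at most $n^5$ by (1). □

## 5. THE DUALIZE AND DECODE ALGORITHM

The decoder works in rounds. In each round, $U$ denotes the family of sets undecided *at the start of the round*, while $\mathcal K$ grows as sets are found. All indices refer to lexicographic order.

*Algorithm 16 (Dualize and Decode).*
**Input:** $R$, $\mathcal K_0$ and a code.
**Output:** $Bd(Th)$.

1. Read the sets of $\mathcal S_1$ in full, and let $\mathcal K:=\mathcal K_0\cup\mathcal S_1$.
2. Run a duality test on $\mathcal K$. If no set is undecided, output $\mathcal K$ and stop. Otherwise let $X$ be the set returned.
3. Start with $[A_0,B_0]:=[X,X]$. While some $3\Lambda$-near interval has larger dimension, move to the first such interval. The result is a base.
4. Read one bit. If it is 1, read a border set, given by its sign and its difference from $A_0$ or $B_0$. Add it to $\mathcal K$ and go to Step 2.
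5. Read a sign and a list of traces in the base.
6. Call Complete($\tau$) for each trace $\tau$ in the list, and go to Step 2.

We give the subroutine for the negative sign. For the positive sign the symmetric procedure is used.

*Algorithm Complete($\tau$).*

1. Let $T:=A_0\cup\tau$. Let $\mathcal Z$ be the family of all $X\subseteq A_0$ such that $T\setminus X$ is contained in no positive set currently in $\mathcal K$.
2. If $|\mathcal Z|\le n^{10}$, read the index of some $X\in\mathcal Z$, add the negative set $T\setminus X$ to $\mathcal K$, and return.
3. Call a set *heavy* if it is contained in at least $|\mathcal Z|/(2n^4)$ members of $\mathcal Z$. Read the index of a heavy set $X$, and let $[A,B]:=[T\setminus X,\,B_0\setminus X]$.
4. Read a list of traces in $[A,B]$. For each trace $\sigma$, read the index of some $Y\in Up([A,B\setminus\sigma])$, and add the positive set $(B\setminus\sigma)\cup Y$ to $\mathcal K$.

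The subroutine is called with the trace of a negative set, but it need not find that set. When the set has too many possible overhangs, the subroutine finds positive sets instead.

### 5.1 The Complexity of the Algorithm

**LEMMA 17.** *Suppose that the base is quiet. Let $N$ be a negative set, not currently in $\mathcal K$, that touches the base with a trace $\tau$ of size at most $\ell$. Then the bits read by Complete($\tau$) can be chosen so that it adds either $N$ or a nonempty family of new positive sets to $\mathcal K$, and reads $O(\log n)$ bits per set added.*

PROOF. Let $X\in\mathcal Z$. The set $T\setminus X$ lies in no known positive set. Being a subset of $B_0$, it also contains no negative set that was known at the start of the round. So $T\setminus X\in U$, and Lemma 13 gives $|X|\le|\tau|\le\ell$.

The family $\mathcal Z$ is closed under subsets. It contains $A_0\setminus N$, because $T\setminus(A_0\setminus N)=N$ is not interesting. If $|\mathcal Z|\le n^{10}$, we write the index of $A_0\setminus N$, and we are done.

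Assume that $|\mathcal Z|>n^{10}$. For $X\in\mathcal Z$, the interval $J_X=[T\setminus X,B_0\setminus X]$ is $2\ell$-near. Call $X$ *bad* if some negative set $N'$ touches $J_X$ with length at most $\ell$. The empty set is bad, because of $N$.

There are few bad sets. If $N'$ witnesses that $X$ is bad, then $N'$ touches the base with length at most $2\ell$, and $X$ is a subset of its overhang $A_0\setminus N'$. This overhang has size at most $2\ell$ by Lemma 13, and there are fewer than $n^2$ choices of $N'$ by Lemma 11. So at most $n^24^\ell\le n^3$ sets are bad.

Every member of $\mathcal Z$ that is not bad contains a minimal member that is not bad. Such a minimal member is a bad set with one attribute added, so there are at most $n^4$ of them. At least half of $\mathcal Z$ is not bad. Hence some heavy set $X\in\mathcal Z$ is not bad.

Each member of $\mathcal Z$ has at most $2^\ell$ subsets, so there are at most $2^{\ell+1}n^4\le n^5$ heavy sets. We write the index of $X$ among them.

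By Lemma 14, the interval $J_X=[A,B]$ has a batch $\mathcal G'$. All its members are positive, since $X$ is not bad. They contain $T\setminus X$, so none is currently in $\mathcal K$, by the definition of $\mathcal Z$. We write their traces, which takes $O(|\mathcal G'|\log n)$ bits by (2).

Let $P\in\mathcal G'$ have trace $\sigma$. The interval $J'=[A,B\setminus\sigma]$ is $2\ell$-near. Whenever $X\subseteq X'\in\mathcal Z$, we have $X'\setminus X\in Down(J')$. Since $X$ is heavy,

$$|Down(J')|\ge|\mathcal Z|/(2n^4)>n^5 .$$

Lemma 15 now gives $|Up(J')|\le n^5$. As $P$ is undecided and equals $(B\setminus\sigma)\cup(P\setminus B)$, its overhang $P\setminus B$ belongs to $Up(J')$. Its index takes $O(\log n)$ bits. □

PROOF OF THEOREM 2. The encoder simulates the decoder and writes the bits that are about to be read. Step 1 takes $O(1+n|\mathcal S_1|)=O(k)$ bits.

If the base of a round is not quiet, the encoder uses Step 4 to send a new member of $\mathcal S_2$ within distance $3L$ of $A_0$ or $B_0$. This takes $O(\log^2n)$ bits. There are at most $|\mathcal S_2|=O(k/\log^2n)$ such rounds, so together they take $O(k)$ bits.

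If the base is quiet, it has a batch $\mathcal G$ by Lemma 14. At least half of its members have the same sign, which by symmetry we take to be negative. The encoder writes the traces of these members in Step 5, using $O(|\mathcal G|\log n)$ bits.

A call of Complete adds no negative set other than the one for which it is made. So Lemma 17 applies to each call in turn, and each call adds at least one new set. The round therefore adds at least $|\mathcal G|/2$ sets, and reads $O(\log n)$ bits per set added.

Only $k$ sets can be added, so the code has $O(k\log n)$ bits and there are at most $k+1$ duality tests. When the decoder stops, no set is undecided, so $\mathcal K=Bd(Th)$.

Membership in $U$ can be tested in polynomial time. Step 3 makes at most $n$ moves, each found by examining $n^{O(\Lambda)}$ intervals. The families enumerated by Complete are closed under subsets and consist of sets of size $O(\ell)$. This gives the stated decoding time.

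Finally, the encoder draws the samples as in the proof of Lemma 10. For $\mathcal S_1$ it omits the repair step, which is needed with probability at most $3^ne^{-pn^2}=n^{-2}$. For $\mathcal S_2$ it enumerates the anchored intervals. By Markov's inequality, with probability at least $1/2$ both samples are valid and have at most eight times their expected sizes. Batches are found by bipartite matching, and all other choices by enumerations of size $m^{O(1)}n^{O(\Lambda)}$. □

## 6. APPLYING THE BOUND TO LEARNING AND TO CHANGING DATABASES

We first consider learning a theory from random examples. The learner sees sets drawn from an unknown distribution, each labeled as interesting or not.

**COROLLARY 18.** *Let $n$ be sufficiently large and $2\le m\le2^{n-\sqrt n}$. Then $\mathcal T(n,m)$ has VC dimension $\Theta(m\log n)$. For sufficiently small $\epsilon$ and $\delta$, learning it to error $\epsilon$ with probability $1-\delta$ takes*

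$$\Theta\big((m\log n+\log(1/\delta))/\epsilon\big)$$

*examples.*

PROOF. The dimension follows from Theorems 3 and 4. For a finite class $\mathcal T$, any consistent hypothesis from $\mathcal T$ succeeds after $O(\log(|\mathcal T|/\delta)/\epsilon)$ examples [Blumer et al. 1987]. A class of VC dimension $v\ge2$ requires $\Omega((v+\log(1/\delta))/\epsilon)$ examples [Ehrenfeucht et al. 1989]. □

Gunopulos et al. [2003, Section 10] ask what can be gained when the database offers more than interestingness queries. We can give the limit for services that return one bit at a time.

**COROLLARY 19.** *In the range of Corollary 18, $\Theta(m\log n)$ arbitrary yes/no questions about a relation are necessary and sufficient to determine its frequent sets, when their border has at most $m$ sets.*

PROOF. For sufficiency, ask for the bits of the first shortest code. For necessity, fix one relation for each theory in $\mathcal T(n,m)$. Different theories must produce different sequences of answers. □

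Theorem 2 also bounds the cost of reporting a change. Suppose that a border has already been transmitted, and that the relation or the threshold is then modified.

**COROLLARY 20.** *Suppose that a border of $m$ sets loses $a$ sets and gains $k$ sets. Given the old border, the new one can be described with*

$$\log\binom ma+O(\log(m+1)+k\log n)$$

*bits.*

PROOF. Write $a$ and the index of the family of lost sets. If $k\ge1$, apply Theorem 2 with the surviving sets as $\mathcal K_0$. □

The same bounds apply to keys. The non-keys of a relation form a theory whose negative border consists of the minimal keys.

## 7. RELATED WORK

The closest work is that of Kurz [2014], who introduced the number of monotone functions with a border of size $m$ as a tool for competitive analysis. He computed it for $m\le4$, and showed that it is at least $\binom n{m-1}$ for $2\le m\le n+1$. He also observed that $\log|\mathcal T(n,m)|/m$ is a lower bound on the worst-case number of queries per border set, and obtained $(1-\epsilon)\log n$ in this way. Theorem 3 shows that this counting method cannot give more than $O(\log n)$.

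Every learning algorithm yields a code, namely the sequence of answers it receives. The algorithms of Gainanov [1984], Bioch and Ibaraki [1995], and Gunopulos et al. [2003] give $O(mn)$ bits. If all maximal sets have size at most $r$, the level-wise algorithm makes $O(2^rnm)$ queries [Gunopulos et al. 2003, Corollary 21], of which at most $m$ are answered negatively. Listing the positions of these takes $O(m(r+\log n))$ bits. So the upper bound of Theorem 3 was implicit for $r=O(\log n)$. Our result removes the dependence on $r$.

Counting all theories is Dedekind's problem. Kleitman [1969] showed that the logarithm of their number is $(1+o(1))\binom n{\lfloor n/2\rfloor}$. Boros et al. [2026] count the functions whose border is an antichain, without restricting its size. Alon et al. [2024] count partitions of the cube into subcubes. In that setting a part of fixed dimension $r$ can carry about $r\log n$ bits, so there is no bound per part like ours.

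Several ingredients of our proof have earlier sources. The existence of a short set in Lemma 11 is the volume argument of Fredman and Khachiyan [1996]. Our samples are nets in the sense of Haussler and Welzl [1987], and using a small part of an object to restrict the rest goes back to Kleitman and Winston [1982]. The use of Hall's theorem in Lemma 14 adapts the proof that a minimally unsatisfiable formula has more clauses than variables [Aharoni and Linial 1986].

Eiter et al. [2003] and Elbassioni et al. [2026] give short certificates of nonduality. These identify an undecided set rather than a border set, and their length grows with $m$.

## 8. DISCUSSION

We have determined, up to a constant factor, the amount of information in the border of a theory. Each half of the border can require order $n$ bits per set when it is counted alone, but the two halves together require only order $\log n$.

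Our code is written by an encoder that knows the theory. We do not claim that its bits can be obtained with $O(m\log n)$ interestingness queries. The constants in the proof are also far too large for practical compression, and it would be interesting to know the best constant in Theorem 3.

Two further questions remain. The first is whether codes of this length can be decoded in polynomial time. The second concerns very large borders. By Kleitman's theorem, the cost per set falls to a constant when $m$ is of order $\binom n{\lfloor n/2\rfloor}$. We have not determined how it falls between $2^{n-\sqrt n}$ and that point.
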